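# The logarithmic price of non-sparse losses in generalised online semi-definite programming and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Moridomi, Hatano and Takimoto used a generalised log-determinant regularizer to remove a logarithmic factor from the bounds for online semi-definite programming (OSDP) and online matrix completion (OMC) with side information. We ask how far this removal extends when one round involves many entries. We give a regularizer whose regret depends only logarithmically on how widely a loss matrix is spread, and a matching long-horizon lower bound for the ordinary trace norm with a sufficient trace budget. If each round of OMC asks for $b$ non-conflicting entries, our algorithm makes $O(\mathcal D\gamma^{-2}\ln 2b)$ mistakes on realizable sequences, where $\mathcal D$ is the quasi-dimension and $\gamma$ is the margin. For worst-case side information and factors with rows of norm at most one, this is optimal whenever $\mathcal D\ge16b/\gamma^2$. For $n\times n$ matrices without side information we also find the leading constant for randomized learners, as $b\le n$ grows with $\ln(1/\gamma)=o(\ln b)$.

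## 1 Introduction

OSDP is a repeated game over a set $\mathcal K$ of positive semi-definite matrices. In round $t$ the learner picks $W_t\in\mathcal K$, receives a symmetric matrix $L_t$, and pays the Frobenius inner product $W_t\bullet L_t$. Its performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T W_t\bullet L_t-\min_{W\in\mathcal K}\sum_{t=1}^T W\bullet L_t .$$

Liu et al. [1] studied the matrices with diagonal at most $\beta$ and $\mathrm{Tr}(\Gamma W\Gamma)\le\tau$. For losses of entrywise $\ell_1$-norm at most $g$, follow-the-regularized-leader (FTRL) with their regularizer has regret $O(g\sqrt{\beta\rho\tau T})$, where $\rho=\max_i(\Gamma^{-2})_{ii}$. This gives the mistake bound $O(\mathcal D/\gamma^2)$ for $m\times n$ OMC. The earlier bound [2] was larger by a factor $\ln(m+n)$.

The gain relies on sparse losses. Suppose that a round asks for $b$ entries at once, no two in the same row or column, as in one round of a tournament. The log-determinant bound is then multiplied by $b$. The analysis of the von Neumann entropy in [3] is unaffected by $b$, but it keeps the factor $\ln(m+n)$. One may hope for an algorithm that pays neither factor. We show that none exists in general, and that the right factor is $\ln b$.

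Our contributions are the following.

1. For every $\Gamma$, we replace a factor $\sqrt s$ in the regret bound of [1] by $\sqrt{\ln 2s}$, where $s\ge1$ is the *spread* of the loss space (Theorem 1). For the identity matrix $\Gamma$, $2\le s\le\tau/\beta\le N$ and $T\to\infty$, this is optimal, and the leading constant is exact as $s\to\infty$ (Theorem 2).

2. For OMC with batches of $b$ non-conflicting entries, we prove the mistake bound $O(\mathcal D\gamma^{-2}\ln 2b)$ plus twice the hinge loss (Theorem 3). For $n\times n$ matrices without side information, the optimal expected number of mistakes on realizable sequences is
$$(1+o(1))\,\frac{n\ln b}{(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)}$$
when $b\le n$, $b\to\infty$ and $\ln(1/\gamma)=o(\ln b)$ (Theorem 4).

3. For every $b$, every $\gamma$ and every $\mathcal D\ge16b/\gamma^2$, there is side information that forces $\Omega(\mathcal D\gamma^{-2}\ln 2b)$ mistakes, if the factors may have rows of norm at most one (Theorem 5).

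The lower bounds hold for all learners, whatever their running time.

Section 3 fixes the setting, and Section 4 treats the regret. Sections 5 and 6 apply the results to OMC and to similarity prediction. The appendix states the published facts that we use.

## 2 Related work

**OSDP.** Hazan, Kale and Shalev-Shwartz [3] obtained regret $2\sqrt{\beta\tau gT\ln N}$ for $N\times N$ signed matching matrices with $g$ non-zero entries, among other losses. The log-determinant bounds of Christiano [4], Moridomi et al. [5] and [1] have no $\ln N$, but are linear in $g$. For matchings, Theorem 1 improves on both rates when $1\ll\ln g\ll\ln N$.

**Online matrix completion.** The works [6, 2, 1] query one entry per round, and [6] proves a lower bound of order $n/\gamma^2$ for square matrices. For batches of $b$ entries without side information, the methods above give $O(\min\{b,\ln n\}\,n/\gamma^2)$. We know of no earlier lower bound that grows with $b$. Similarity prediction was studied in [7].

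**Techniques.** For vectors in the simplex, Kwon and Perchet [8] proved the rate $\sqrt{T\ln s}$ for $s$-sparse gains; see also [9]. Our regularizer is the classical Bose–Einstein entropy. We use the Golden–Thompson inequality as in [10], and a second-order correction of the losses in the spirit of [11]. Lemma 3 is a linear version of the random access codes of Ambainis et al. [12], and its last step is a standard argument for covering codes [13]. Abelian Cayley graphs are a known source of logarithmic factors in matrix concentration [14].

## 3 Preliminaries

We write $E$ for the identity matrix, $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|L\|_1=\sum_{i,j}|L_{ij}|$. For $\gamma\in(0,1]$ let

$$I(\gamma)=\tfrac{1+\gamma}2\ln(1+\gamma)+\tfrac{1-\gamma}2\ln(1-\gamma),\qquad\text{so that}\qquad \gamma^2/2\le I(\gamma)\le\ln2 .$$

### 3.1 Generalised OSDP with bounded congestion

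Fix an $N\times N$ matrix $\Gamma\succ0$. Put $K=\Gamma^{-2}$, $\rho=\max_iK_{ii}$ and

$$\mathcal K=\{W\succeq0:\ W_{ii}\le\beta\ \text{ for all } i,\ \ \mathrm{Tr}(\Gamma W\Gamma)\le\tau\}.$$

For symmetric $L$, let $D_L$ be the diagonal matrix with entries $\sum_j|L_{ij}|$. The *congestion* of $L$ is $\|\Gamma^{-1}D_L\Gamma^{-1}\|$. It is at most $\rho\|L\|_1$, and for $\Gamma=E$ it is the largest absolute row sum. For $0<\kappa\le\rho g$, our loss space is

$$\mathcal L(g,\kappa)=\{L\text{ symmetric}:\ \|L\|_1\le g,\ \ \|\Gamma^{-1}D_L\Gamma^{-1}\|\le\kappa\}.$$

Its *spread* is $s=\rho g/\kappa$. The case $s=1$ is the full $\ell_1$-ball. In this notation the bound of [1] is $O(\sqrt{\beta\tau g\kappa T\cdot s})$.

### 3.2 OMC with side information and parallel queries

The side information is a pair of positive definite matrices $\mathbf M$ and $\mathbf N$ of orders $m$ and $n$. Let $\mathcal R_{\mathbf M}=\max_i(\mathbf M^{-1})_{ii}$, and define $\mathcal R_{\mathbf N}$ likewise. As in [1], take

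$$\Gamma=\mathrm{diag}\big(\sqrt{\mathcal R_{\mathbf M}\mathbf M},\ \sqrt{\mathcal R_{\mathbf N}\mathbf N}\big),$$

for which $\rho=1$. A *comparator* is a pair of matrices $(P,Q)$ whose rows $P_i,Q_j$ have norm at most one, with

$$\mathcal R_{\mathbf M}\mathrm{Tr}(P^\top\mathbf MP)+\mathcal R_{\mathbf N}\mathrm{Tr}(Q^\top\mathbf NQ)\le\mathcal D .$$

The Gram matrix of all these rows lies in $\mathcal K$ with $\beta=1$ and $\tau=\mathcal D$. The comparators in [1] have rows of norm exactly one, but the decision set and the proof given there cover our class as well.

In round $t$ the learner receives a *batch* $S_t\subseteq[m]\times[n]$ with $|S_t|\le b$. It predicts a sign for every entry of the batch, and only then sees the labels $y\in\{\pm1\}$. We let $M$ be the total number of wrong predictions.

The congestion of a batch is that of $\sum_{(i,j)\in S_t}Z_{ij}$, where $Z_{ij}=e_ie_{m+j}^\top+e_{m+j}e_i^\top$. It is at most $b$. A batch is *non-conflicting* if its congestion is at most $1$. Single entries are always non-conflicting. Without side information, that is, for $\mathbf M=E$, $\mathbf N=E$ and $\mathcal D=m+n$, the non-conflicting batches are exactly the matchings.

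Let $h_\gamma(x)=\max\{0,1-x/\gamma\}$. We write $\mathrm{hloss}$ for the minimum, over comparators, of the sum of $h_\gamma(y\langle P_i,Q_j\rangle)$ over all queries. A sequence is *realizable* if $\mathrm{hloss}=0$, so only the queried entries need a margin. For randomized learners, the sequence is fixed before the learner's coins are tossed.

## 4 Algorithm for OSDP with bounded congestion and regret bounds

The algorithm has parameters $\theta\in(0,1)$ and $\delta\in(0,1]$. Put

$$a=\tfrac12\ln\tfrac{1+\theta}{1-\theta},\quad a'=-\tfrac12\ln(1-\theta^2),\quad \epsilon=\frac{\delta\beta}\rho,\quad \nu=\frac{\delta\kappa}{4\beta g},\quad \Lambda=\ln\Big(1+\frac{4s}{\delta^2}\Big).$$

Let $\phi(x)=x\ln x-(1+x)\ln(1+x)$, which is convex and decreasing with $\phi'(x)=\ln\frac x{1+x}$. Our regularizer is

$$R(W)=\mathrm{Tr}\,\phi(B(W)),\qquad B(W)=\nu(\Gamma W\Gamma+\epsilon E).$$

It behaves like the negative von Neumann entropy on small eigenvalues of $B(W)$, and like the regularizer of [1] on large ones. The algorithm is FTRL:

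$$W_t=\arg\min_{W\in\mathcal K}\Big(R(W)+\frac\nu\kappa\sum_{u<t}W\bullet(aL_u+a'D_{L_u})\Big).\tag{1}$$

**Theorem 1.** *For every $\Gamma$, $T$ and $\delta\in(0,1]$, there is a $\theta$ for which (1) achieves, on $\mathcal L(g,\kappa)$,*

$$\mathrm{Regret}_T\le\sqrt{2(1+4\delta)\,\beta\tau g\kappa T\Lambda}+\kappa\tau\Lambda .$$

*With $\delta=1$, the regret is $O(\sqrt{\beta\tau g\kappa T\ln 2s})$.*

The case $s=1$ recovers the bound of [1]. The next theorem shows that the logarithm has to stay.

**Theorem 2.** *Let $\Gamma=E$ and $2\le s\le\tau/\beta\le N$. The minimax expected regret $V_T$ on $\mathcal L(g,\kappa)$ satisfies*

$$\liminf_{T\to\infty}\frac{V_T}{\sqrt{2\beta\tau g\kappa T\ln s}}\ \ge\ c(s),$$

*where $c(s)$ depends only on $s$, is bounded below by a positive constant, and tends to $1$ as $s\to\infty$.*

Theorem 1 with $\delta=1/\ln s$ shows that the limit $1$ cannot be increased.

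We prepare the proof of Theorem 1 with two lemmas. For $B,B_0\succ0$, let

$$\Delta(B,B_0)=\mathrm{Tr}\,\phi(B)-\mathrm{Tr}\,\phi(B_0)-\phi'(B_0)\bullet(B-B_0).$$

**Lemma 1.** *Let $B,B_0\succ0$. Let $F$ be symmetric with $F\succ-E$ and $B_0^{1/2}FB_0^{1/2}\prec E$. Then*

$$B\bullet\ln(E+F)-\Delta(B,B_0)\le-\ln\det\big(E-B_0^{1/2}FB_0^{1/2}\big).$$

*Proof.* For $Y\prec0$, the concave function $B\mapsto B\bullet Y-\mathrm{Tr}\,\phi(B)$ is stationary at $B=(e^{-Y}-E)^{-1}$. Its maximum is therefore

$$\Phi(Y)=-\ln\det(E-e^Y)=\sum_{k\ge1}\tfrac1k\mathrm{Tr}\,e^{kY}.$$

Take $Y=\phi'(B_0)$, so that $e^Y=B_0(E+B_0)^{-1}$ and $\Phi(Y)=\ln\det(E+B_0)$. Put $Z=\ln(E+F)$ and $C=e^{Y/2}e^Ze^{Y/2}\succ0$. Then

$$E-C=(E+B_0)^{-1/2}\big(E-B_0^{1/2}FB_0^{1/2}\big)(E+B_0)^{-1/2}\succ0 .$$

Lemma 4 in the appendix gives

$$\sum_{k\ge1}\tfrac1k\mathrm{Tr}\,e^{k(Y+Z)}\le\sum_{k\ge1}\tfrac1k\mathrm{Tr}\,C^k=-\ln\det(E-C)<\infty .$$

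Hence $Y+Z\prec0$, and

$$\Phi(Y+Z)\le\Phi(Y)-\ln\det\big(E-B_0^{1/2}FB_0^{1/2}\big).$$

The left side of the claim equals $B\bullet(Y+Z)-\mathrm{Tr}\,\phi(B)-\Phi(Y)$, which is at most $\Phi(Y+Z)-\Phi(Y)$. ∎

**Lemma 2.** *For $L\in\mathcal L(g,\kappa)$, put*

$$F=-\tfrac\theta\kappa\,\Gamma^{-1}L\Gamma^{-1},\qquad Z=-\tfrac1\kappa\,\Gamma^{-1}(aL+a'D_L)\Gamma^{-1}.$$

*Then $F\succ-E$ and $Z\preceq\ln(E+F)$. Moreover, for every $W\in\mathcal K$,*

$$\|B(W)^{1/2}FB(W)^{1/2}\|_F\le\frac{\theta\delta\|L\|_1}{2g}\le\frac12 .$$

*Proof.* Diagonal dominance gives $-D_L\preceq L\preceq D_L$. So $L=D_L^{1/2}CD_L^{1/2}$ for a symmetric $C$ with $\|C\|\le1$. The matrix $V=\kappa^{-1/2}\Gamma^{-1}D_L^{1/2}$ has $\|V\|\le1$, and $F=-\theta VCV^\top$. In particular $\|F\|<1$.

The concave function $\ln(1-\theta x)$ lies above its chord $-ax-a'$ on $[-1,1]$. With Lemma 5 we get

$$\ln(E+F)\succeq V\ln(E-\theta C)V^\top\succeq V(-aC-a'E)V^\top=Z .$$

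Finally, writing $B=B(W)$,

$$\|B^{1/2}FB^{1/2}\|_F\le\theta\|B^{1/2}V\|_F^2=\frac{\theta\nu}\kappa(W+\epsilon K)\bullet D_L\le\frac{\theta\nu}\kappa\,2\beta\|L\|_1 ,$$

and $2\beta\nu/\kappa=\delta/(2g)$. ∎

**Proposition 1.** *For all $L_1,\dots,L_T\in\mathcal L(g,\kappa)$ and $W^*\in\mathcal K$, the rule (1) satisfies*

$$\theta\sum_tW_t\bullet L_t-a\sum_tW^*\bullet L_t\ \le\ \kappa\tau\Lambda+\beta\Big(a'+\frac{2\delta\theta^2}{1-\theta}\Big)\sum_t\|L_t\|_1 .$$

*Proof.* Let $F_t,Z_t$ be the matrices of Lemma 2 for $L_t$, and put

$$f_t(B)=B\bullet\sum_{u<t}Z_u-\mathrm{Tr}\,\phi(B).$$

By (1), $B_t=B(W_t)$ maximises $f_t$ over the convex set $B(\mathcal K)$. Call the maximum $\Psi_t$. First-order optimality gives $f_t(B)\le\Psi_t-\Delta(B,B_t)$ on this set.

Apply Lemmas 2 and 1, and then the inequality $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$. This gives

$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le B_{t+1}\bullet Z_t-\Delta(B_{t+1},B_t)\\&\le B_t\bullet F_t+\Big(\frac{\theta\delta\|L_t\|_1}{2g}\Big)^2\\&\le\frac\nu\kappa\Big(-\theta(W_t+\epsilon K)\bullet L_t+\beta\delta\theta^2\|L_t\|_1\Big).\end{aligned}$$

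Since $\phi$ is convex and decreasing, and $|\phi'(\nu\epsilon)|=\Lambda$, we have

$$N\phi(\nu\epsilon)-\nu\tau\Lambda\le R(W)\le N\phi(\nu\epsilon)\qquad\text{for all }W\in\mathcal K .$$

Evaluating $f_{T+1}$ at $B(W^*)$ therefore yields

$$\Psi_{T+1}-\Psi_1\ge-\frac\nu\kappa\sum_t(W^*+\epsilon K)\bullet(aL_t+a'D_{L_t})-\nu\tau\Lambda .$$

Compare the two estimates and multiply by $\kappa/\nu$. The left side of the proposition is then at most

$$\kappa\tau\Lambda+\sum_t\Big(a'W^*\bullet D_{L_t}+\epsilon K\bullet\big((a-\theta)L_t+a'D_{L_t}\big)+\beta\delta\theta^2\|L_t\|_1\Big).$$

It remains to use $W^*_{ii}\le\beta$, $\ \epsilon|K_{ij}|\le\delta\beta$, $\ a\ge\theta$, and

$$a-\theta+a'=-\ln(1-\theta)-\theta\le\frac{\theta^2}{2(1-\theta)}.\tag{2}$$

∎

*Proof of Theorem 1.* We have $|W^*\bullet L_t|\le\beta g$. So Proposition 1 and (2) give

$$\mathrm{Regret}_T\le\frac X\theta+\frac{Y\theta}{1-\theta},\qquad X=\kappa\tau\Lambda,\quad Y=\tfrac12(1+4\delta)\beta gT .$$

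The choice $\theta/(1-\theta)=\sqrt{X/Y}$ makes this equal to $X+2\sqrt{XY}$. For the last claim, use this bound if $X\le\beta gT$, and the trivial bound $2\beta gT$ otherwise. ∎

*Proof of Theorem 2.* Let $q=2^k$ with $2\le q\le s$. Take $J=\lfloor\tau/(\beta q)\rfloor$ disjoint blocks of $q$ coordinates, and identify each block with $\mathbb F_2^k$. Every round activates $w=\lfloor s/q\rfloor\le J$ blocks, in cyclic order.

An active block receives the loss $\kappa\sigma\Pi_v$. Here the sign $\sigma$ and the vector $v\in\mathbb F_2^k$ are fresh and uniform, and $\Pi_v$ is the symmetric permutation matrix of $u\mapsto u+v$. The resulting loss matrix lies in $\mathcal L(g,\kappa)$. Every learner has expected loss zero.

For $x\in\mathbb F_2^k$ let $\chi_x(u)=(-1)^{x\cdot u}$. Placing one matrix $\beta\chi_x\chi_x^\top$ on each block gives a member of $\mathcal K$, and $\chi_x\chi_x^\top\bullet\Pi_v=q\chi_x(v)$.

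The random vector $(-\sigma\chi_x(v))_x$ has mean zero and identity covariance. Each block is active $wT/J+O(1)$ times. Let $\mu_q$ be the expected maximum of $q$ independent standard Gaussians. The central limit theorem, with uniform integrability from bounded second moments, gives

$$\liminf_{T\to\infty}\frac{V_T}{\sqrt T}\ge J\beta\kappa q\,\mu_q\sqrt{w/J}=\beta\kappa\mu_q\sqrt{Jq\cdot wq}\ge\max\{\tfrac12,\,1-\tfrac qs\}\,\mu_q\sqrt{\beta\tau g\kappa}.$$

Now apply Lemma 6. The largest admissible $q$ gives a positive constant for all $s$. A power of two within a factor $2$ of $s/\ln s$ gives the limit $1$. ∎

## 5 Application to OMC with parallel queries

### 5.1 Reduction to OSDP and mistake bound

Suppose that all batches have congestion at most $\kappa$, where $1\le\kappa\le b$. We run (1) with $\beta=1$, $\tau=\mathcal D$ and $g=2b$, so that $s=2b/\kappa$. We choose $\theta$ and $\delta$ so that

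$$\lambda=a\gamma-a'-\frac{2\delta\theta^2}{1-\theta}$$

is positive.

> **Algorithm 1.** In round $t$:
> 1. For each $(i,j)\in S_t$, compute $z=\theta\,(W_t)_{i,m+j}/\lambda$.
> 2. The deterministic version predicts $\mathrm{sgn}(z)$. The randomized version predicts a random sign whose mean is $z$ clipped to $[-1,1]$.
> 3. Receive the labels. Let $U_t$ be the set of entries of $S_t$ with $yz<1$.
> 4. Feed $L_t=-\sum_{(i,j)\in U_t}yZ_{ij}$ to (1).

**Theorem 3.** *(a) With $\theta=\gamma/2$ and $\delta=1/12$, the deterministic version satisfies*

$$M\le\frac{2\kappa\mathcal D}{\gamma^2}\ln\Big(1+\frac{1152\,b}\kappa\Big)+2\,\mathrm{hloss}.$$

*(b) Let $0<\xi<1/6$, $\theta=(1-\xi)\gamma$ and $\delta=\xi^2$. On realizable sequences, the randomized version satisfies*

$$\mathbb E[M]\le\frac{\kappa\mathcal D}{4(1-6\xi)I(\gamma)}\ln\Big(1+\frac{8b}{\kappa\xi^4}\Big).$$

*The deterministic version makes at most twice this bound.*

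*Proof.* We have $L_t\in\mathcal L(2b,\kappa)$ and $\|L_t\|_1=2|U_t|$. Apply Proposition 1 to the Gram matrix $W^*$ of the best comparator, and use $x\ge\gamma(1-h_\gamma(x))$ for each $x=y\langle P_i,Q_j\rangle$. After division by $2$ we obtain

$$\lambda\sum_t\sum_{U_t}(1-yz)\le\tfrac12\kappa\mathcal D\Lambda+a\gamma\,\mathrm{hloss}.\tag{3}$$

All terms of the double sum are positive. A deterministic mistake contributes at least $1$ to it. The randomized version errs on an entry with probability at most $\frac12\max\{0,1-yz\}$. So only a lower bound on $\lambda$ is needed.

(a) Here $a'\le\frac23\theta^2$ and $2\delta\theta^2/(1-\theta)\le\frac13\theta^2$. Since $\theta^2\le a\gamma/2$, we get $\lambda\ge a\gamma/2\ge\gamma^2/4$.

(b) As a function of $\theta$, the quantity $a\gamma-a'$ has derivative $(\gamma-\theta)/(1-\theta^2)\le\gamma$ on $[0,\gamma)$. It tends to $I(\gamma)$ as $\theta\to\gamma$. Hence $a\gamma-a'\ge I(\gamma)-\xi\gamma^2$. Also $2\delta\theta^2/(1-\theta)\le2\xi\gamma^2$. Thus

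$$\lambda\ge I(\gamma)-3\xi\gamma^2\ge(1-6\xi)I(\gamma).$$

Substituting these estimates in (3) proves both parts. ∎

### 5.2 The optimal bound without side information

Consider $n\times n$ matrices without side information, and batches that are matchings of at most $b$ entries. Let $M^*(n,b,\gamma)$ be the smallest worst-case expected number of mistakes of a randomized learner on realizable sequences.

**Theorem 4.** *There is a universal constant $C$ such that, for $3\le b\le n$ and $0<\gamma\le1$,*

$$\Big|\frac{2I(\gamma)}{n}\,M^*(n,b,\gamma)-\ln b\Big|\le C\ln\frac{\ln b}\gamma .$$

*The lower bound holds even if all comparator rows have norm exactly one and all batches are announced in advance.*

In particular, for fixed $\gamma$ and $b=n$, the optimal number of mistakes has the order $n\gamma^{-2}\ln n$ that was improved in [1].

Each batch of our construction will carry a single unknown bit. The next lemma fits almost $(\ln b)/I(\gamma)$ such bits into a $b\times b$ block, with margin $\gamma$ on every bit.

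**Lemma 3.** *For every integer $r\ge4$ and $\gamma\in(0,1]$, there are $k$ with $2^k\le r^{10}e^{rI(\gamma)}$ and vectors $v_1,\dots,v_r\in\mathbb F_2^k$ with the following property. For every $y\in\{\pm1\}^r$, some probability distribution $p$ on $\mathbb F_2^k$ satisfies*

$$y_t\sum_xp(x)(-1)^{x\cdot v_t}\ge\gamma\qquad\text{for all }t\in[r].$$

*Proof.* View $\{\pm1\}^r$ as a group under entrywise multiplication. Say that a subgroup *serves* $y$ if some convex combination $\bar c$ of its elements has $y_t\bar c_t\ge\gamma$ for all $t$. It suffices to find $k$ generators $c^1,\dots,c^k$ whose subgroup serves every $y$. We then define $v_t$ by $c^l_t=(-1)^{(v_t)_l}$.

Let $H$ be the binary entropy in nats and let $\pi=(1-\gamma)/2$. Then $H(\pi)=\ln2-I(\gamma)$, and $e^{rH(2/r)}\le(er/2)^2\le2r^2$. If $\pi r<2$, take the whole group, whose size is

$$2^r=e^{rI(\gamma)+rH(\pi)}\le2r^2e^{rI(\gamma)}.$$

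So assume $\pi r\ge2$. Let $\mathcal V$ be the set of vectors with exactly $d=\lfloor\pi r\rfloor-1$ minus signs. Each coordinate has mean $1-2d/r\ge\gamma+2/r$ over $\mathcal V$. Since $H$ is subadditive, $H(d/r)\ge H(\pi)-H(2/r)$. Hence

$$|\mathcal V|\ge\frac{e^{rH(d/r)}}{r+1}\ge\frac{2^re^{-rI(\gamma)}}{2r^2(r+1)}.$$

*Serving half of the vectors.* Let $k_0$ be the least integer with $\mu:=2^{k_0-r}|\mathcal V|\ge2r^3$. Then $2^{k_0}\le8r^5(r+1)e^{rI(\gamma)}$.

Draw $y,c^1,\dots,c^{k_0}$ independently and uniformly. For $x\in\mathbb F_2^{k_0}$, put $z^x=y\prod_l(c^l)^{x_l}$. These vectors are uniform and pairwise independent. Therefore

$$X_t=\sum_x\mathbf 1[z^x\in\mathcal V]\,(z^x_t-\gamma)$$

has mean at least $2\mu/r$ and variance at most $4\mu$. Chebyshev's inequality gives $\Pr[X_t\le0]\le r^2/\mu\le1/(2r)$.

With probability at least $1/2$, all $X_t$ are positive. In that case, the average of $\prod_l(c^l)^{x_l}$ over the $x$ with $z^x\in\mathcal V$ shows that $y$ is served. So some fixed choice of generators serves at least half of all $y$.

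*Serving all vectors.* Let $U$ be the unserved set. After we add a generator $c$, the unserved set is contained in $U\cap cU$. For uniform $c$, the expected density of this intersection is the square of the density of $U$. Thus $\lfloor\log_2r\rfloor+1$ suitable further generators bring the density below $2^{-r}$, and no vector remains unserved. In total,

$$2^k\le16r^6(r+1)e^{rI(\gamma)}\le r^{10}e^{rI(\gamma)}.\qquad∎$$

*Proof of Theorem 4.* For the upper bound, apply Theorem 3(b) with $\kappa=1$, $\mathcal D=2n$ and $\xi=1/(12\ln b)$.

For the lower bound, set

$$r=\Big\lfloor\frac{\ln b-\ln\ln b-10\ln(2\gamma^{-2}\ln b)}{I(\gamma)}\Big\rfloor .$$

If $r<4$, the lower bound is trivial for large $C$. Otherwise $r\le2\gamma^{-2}\ln b$, so Lemma 3 gives $2^k\le b/\ln b$.

Take $\lfloor n/2^k\rfloor$ diagonal blocks of the matrix, and index the rows and the columns of each block by $\mathbb F_2^k$. Treat the blocks one after another. For each block draw a fresh uniform $y\in\{\pm1\}^r$. For $t=1,\dots,r$, query the matching

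$$\{(u,u+v_t):u\in\mathbb F_2^k\}$$

and label all of its entries $y_t$.

To see that the sequence is realizable, let $p$ be the distribution for $y$ from Lemma 3, and put

$$P_u=Q_u=\big(\sqrt{p(x)}\,(-1)^{x\cdot u}\big)_{x\in\mathbb F_2^k}.$$

These are unit vectors, and

$$y_t\langle P_u,Q_{u+v_t}\rangle=y_t\sum_xp(x)(-1)^{x\cdot v_t}\ge\gamma .$$

Rows and columns outside the blocks receive arbitrary unit vectors.

Each $y_t$ is independent of the past, so every prediction is wrong with probability $1/2$. The blocks cover at least $n(1-1/\ln b)$ rows. Hence

$$\mathbb E[M]\ge\tfrac12rn\,(1-1/\ln b),$$

which is the claimed bound. ∎

### 5.3 A lower bound with side information for every batch size

Theorem 4 gives a non-trivial lower bound only when $b$ exceeds a fixed power of $1/\gamma$. With side information, no such relation between $b$ and $\gamma$ is needed.

**Theorem 5.** *There is a universal constant $c_0>0$ with the following property. Let $b\ge1$, $0<\gamma\le1$ and $\mathcal D\ge16b/\gamma^2$. There are $n$ and $n\times n$ side information $\mathbf M=\mathbf N$ such that every learner has*

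$$\mathbb E[M]\ge c_0\,\mathcal D\gamma^{-2}\ln 2b$$

*on some realizable sequence of non-conflicting batches of size at most $b$.*

*Proof.* The adversary merges groups of coordinates by random rotations. At level $l$, every sign of a rotation is queried $2^l$ times in parallel.

*Parameters.* Let $r=\max\{1,\lfloor(11\gamma)^{-2}\rfloor\}$, so that $1/(242\gamma^2)\le r\le\gamma^{-2}$. Let $k=\lfloor\log_2b\rfloor+1$. Let $J$ be the largest multiple of $2^k$ with $8rJ\le\mathcal D$. Since $8r2^k\le\mathcal D$, we have $J\ge\mathcal D/(16r)$.

Call $Y\in\{\pm1\}^{r\times r}$ *good* if $\|\gamma Y\|\le1$. If $r=1$, every $Y$ is good. Otherwise, Lemma 6 and Markov's inequality show that at least $3/4$ of all $Y$ are good. For good $Y$, put $C=\gamma Y$ and define the orthogonal matrix

$$O(Y)=\begin{pmatrix}C&(E-CC^\top)^{1/2}\\(E-C^\top C)^{1/2}&-C^\top\end{pmatrix}.$$

*The random map.* Divide the coordinates of $\mathbb R^{2rJ}$ into $J$ groups of size $2r$. A *level-$l$ interval*, for $0\le l\le k$, is a dyadic interval of $2^l$ groups. To every such interval $A$ we attach a matrix $G_A$ with $2r$ rows and one column for each coordinate of $A$.

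At level $0$, put $G_A=E$. For sibling intervals $A,A'$, draw a fresh uniform good $Y$ and put

$$G_{A\cup A'}=[\,G_A,\ O(Y)G_{A'}\,].$$

By induction, $G_AG_A^\top=2^lE$ at level $l$. Let $G$ be the concatenation of the level-$k$ matrices, so that $\|G\|_F^2=2rJ$. The restriction of $G$ to any interval $A$ equals $G_A$ times an orthogonal matrix on the left.

*The side information.* For a level-$l$ interval $A$ with $l<k$ and for $u\in[r]$, define the feature

$$x_{A,u}=2^{-l}G_A^\top e_u,$$

extended by zeros to $\mathbb R^{2rJ}$. Its squared norm is $2^{-l}$.

Let $X$ be the matrix whose rows are $b$ copies of every feature that can arise, over all of the finitely many random outcomes. Put

$$\mathbf M^{-1}=\mathbf N^{-1}=\tfrac12(XX^\top+E).$$

This matrix does not depend on the outcome, and $\mathcal R_{\mathbf M}=1$.

*The comparator.* Take $P=Q=XG^\top$. The restriction of $G$ to a level-$l$ interval has norm $2^{l/2}$. So every row of $P$ has norm at most one, including the rows that belong to other outcomes. Also $X^\top(XX^\top+E)^{-1}X\preceq E$, which gives

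$$\mathrm{Tr}(P^\top\mathbf MP)+\mathrm{Tr}(Q^\top\mathbf NQ)\le4\|G\|_F^2=8rJ\le\mathcal D .$$

*The queries.* Process the merges in order of increasing level. Consider the merge of level-$l$ intervals $A,A'$ by the matrix $Y$. For each $(u,u')\in[r]^2$, query one batch that matches $2^l\le b$ row copies of $x_{A,u}$ with $2^l$ column copies of $x_{A',u'}$. Label all entries of this batch $Y_{uu'}$. The comparator has margin $\gamma$, because

$$\langle Gx_{A,u},Gx_{A',u'}\rangle=O(Y)_{uu'}=\gamma Y_{uu'}.$$

The congestion of the batch is the norm of the $2^l\times2^l$ matrix $\frac12(2^{-l}\mathbf 1\mathbf 1^\top+E)$, which equals $1$.

*The mistakes.* The queries of a merge depend only on earlier merges. If $Y$ were uniform among all sign matrices, the learner would err on half of these $2^lr^2$ entries in expectation. The matrices that are not good contribute at most $2^lr^2/4$ to that expectation. So for a uniform good $Y$, the expected number of mistakes is at least $2^lr^2/4$.

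There are $J/2^{l+1}$ merges at level $l$. Summing over $l<k$ gives

$$\mathbb E[M]\ge\frac{kJr^2}8\ge\frac{k\mathcal Dr}{128}\ge c_0\,\frac{\mathcal D\ln 2b}{\gamma^2}.\qquad∎$$

**Remark 1.** Theorem 5 matches Theorem 3(a) for $\kappa=1$, up to a universal constant. Unlike Theorem 4, it uses comparator rows of norm less than one. Its matrices may also be exponentially large in $\mathcal D$.

## 6 Application to online similarity prediction

Suppose that $n$ items are divided into hidden classes. Each round asks, for at most $b$ pairs of items, whether the two items share a class.

We use the standard embedding (cf. [2]). If item $i$ has class $c(i)$, put

$$P_i=\big(\sqrt{2/3}\,e_{c(i)},\ \sqrt{1/3}\big),\qquad Q_i=\big(\sqrt{2/3}\,e_{c(i)},\ -\sqrt{1/3}\big).$$

These unit vectors realize all labels with margin $1/3$. So Theorem 3(a) gives $O(\kappa\mathcal D\ln(2b/\kappa))$ mistakes for any side information, where $\mathcal D$ is any bound on the quasi-dimension of $(P,Q)$.

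**Corollary 1.** *Suppose that there is no side information, that the pairs in each round are disjoint, and that $1\le b\le n/2$. The optimal expected number of mistakes is $\Theta(n\ln 2b)$. The lower bound holds with two classes.*

*Proof.* The upper bound is the case $\kappa=1$, $\mathcal D=2n$.

For the lower bound, let $k=\lfloor\log_2b\rfloor+1$ and use $n'=2^k\lfloor n/2^k\rfloor\ge n/2$ items. Assign each item to one of two classes by an independent fair coin. For $l=0,\dots,k-1$ and each pair of sibling dyadic groups of $2^l$ items, query a perfect matching between the two groups.

Flipping all classes in one of the two groups preserves the earlier labels and negates the current ones. So each prediction is wrong with probability $1/2$. There are $kn'/2$ predictions, and hence $\mathbb E[M]\ge kn/8$. ∎

## 7 Conclusion

The logarithm-free bounds of [1] do not extend to losses that are spread over many rows. For worst-case side information, a round with $b$ non-conflicting entries costs a factor of order $\ln 2b$, and one FTRL algorithm pays no more than that. Without side information, the same algorithm attains the optimal leading constant for square matrices and large batches.

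Two questions remain open. For deterministic learners, our leading constants in the setting of Theorem 4 differ by a factor of two. Without side information, we do not know the optimal order when $b$ is smaller than a fixed power of $1/\gamma$.

## Appendix

**Lemma 4** (strengthened Golden–Thompson inequality [15]). *For symmetric $Y,Z$ and every $k>0$,*

$$\mathrm{Tr}\,e^{k(Y+Z)}\le\mathrm{Tr}\,\big(e^{Y/2}e^Ze^{Y/2}\big)^k .$$

**Lemma 5** (Jensen's operator inequality [16], for the operator concave function $\ln(1+x)$). *If $X\succ-E$ is symmetric and $\|V\|\le1$, then*

$$\ln(E+VXV^\top)\succeq V\ln(E+X)V^\top .$$

**Lemma 6** ([17, 18]). *(i) Let $\mu_q$ be the expected maximum of $q\ge2$ independent standard Gaussians. The ratio $\mu_q/\sqrt{2\ln q}$ is bounded below by a positive constant and tends to $1$ as $q\to\infty$.*

*(ii) A uniform matrix $Y\in\{\pm1\}^{r\times r}$ satisfies $\mathbb E\|Y\|\le\sqrt{2\pi r}$.*

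Part (ii) combines Gordon's bound $2\sqrt r$ for a Gaussian matrix with the comparison of Rademacher and Gaussian sums, which costs a factor $\sqrt{\pi/2}$.
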